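\documentclass[11pt]{article}

\usepackage[top=2cm, bottom=2cm, left=2.5cm, right=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\mathop{}\!\mathrm{d}}
\newcommand{\scal}[1]{\left\langle#1\right\rangle}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\dist}{dist}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{notation}{Notation}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\title{A Smoothly Stabilizable Polynomial System\\ with No Computable Stabilizing Controller}
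\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We construct a control system $\dot X=f(X)+Bu$, with polynomial drift and integer coefficients, which a $C^\infty$ static feedback stabilizes globally and asymptotically, but which no algorithm stabilizes.
From every initial state outside a subspace of codimension two, no computable trajectory of the system tends to the origin.
The missing information is determined exactly.
An oracle computes a stabilizing controller with unbounded memory for this system if and only if it is high.
It computes a stabilizing time-invariant feedback, or a control-Lyapunov function, if and only if it computes the second Turing jump.
We also prove matching upper bounds for sampled control of all globally asymptotically controllable polynomial systems with rational coefficients and unconstrained inputs.
Every high oracle stabilizes such a system with memory.
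A memoryless sample-and-hold stabilizer with short holds is computable exactly when an overshoot modulus is, and the second jump always computes such a modulus.
Practical stabilization needs no oracle.
Finally, deciding asymptotic controllability of rational polynomial systems is $\Pi^0_4$-complete.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Stabilization in Bishop's Program}

In Bishop's mathematics, a proof of existence must yield a procedure for approximating the object \cite{BB}.
Osinenko \cite{Osi} develops foundations for control theory on these terms, and names stabilizing feedbacks among the objects that are of use only in algorithmic form.
His treatment of differential inclusions provides sample-and-hold certificates and practical stability estimates on finite horizons \cite[Section~7]{Osi}.
In the setting of selectors, he also observes that certificates at every accuracy need not fit together into a limit \cite[Section~6.5]{Osi}.

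For stabilization, classical theory passes to the limit without further hypotheses.
An asymptotically controllable system has a control-Lyapunov function \cite{Son83} and a stabilizing sample-and-hold feedback \cite{CLSS}.
For control-affine systems, a smooth control-Lyapunov function gives a feedback by an explicit formula \cite{Art,Son89}.

\subsection{Motivation and Goal}

The question of this work is whether that passage can be made effective.
Suppose that a plant is given exactly, by finitely many integers, and that it can be stabilized.
Does some algorithm stabilize it?
We do not ask for a general synthesis method.
The algorithm may be written for this one plant, and its running time is unrestricted.

The answer is negative.
Theorem~\ref{thm_main} gives a polynomial system $\dot X=f(X)+Bu$ which is globally asymptotically stabilized by a $C^\infty$ static feedback.
Yet every trajectory which starts outside a fixed subspace of codimension two and tends to the origin is noncomputable.
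Since this is a statement about trajectories, it is independent of the architecture of the controller.

We then measure the gap with oracles.
Let $\emptyset'$ be the halting problem and $A'$ the halting problem relative to $A$.
For the constructed plant, the exact requirements are as follows.

\begin{center}
\begin{tabular}{ll}
\hline
\textbf{Object} & \textbf{Oracles $A$ which compute it}\\
\hline
practical stabilizer for a prescribed ball & all\\
asymptotic stabilizer with unbounded memory & $A'\ge_T\emptyset''$\\
static or finite-dimensional dynamic stabilizer & $A\ge_T\emptyset''$\\
control-Lyapunov function & $A\ge_T\emptyset''$\\
\hline
\end{tabular}
\end{center}

In particular, the halting problem suffices to stabilize the plant with memory, but not by static feedback.

The paper also has a positive side.
For every globally asymptotically controllable rational polynomial system, these oracles suffice for sampled control, with and without memory respectively.
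Moreover, we identify the datum which a constructive stabilization theorem has to assume.
It is a bound on the overshoot needed from small initial states.
Such a bound and a memoryless sample-and-hold stabilizer with short holds can be computed from each other (Theorem~\ref{thm_table}).

The plant is built around a complex coordinate $z$, whose modulus must pass infinitely many gates on its way to zero.
The $k$th gate opens only when other coordinates display an integer solution of a Diophantine equation with parameter $k$.
Integrality is verified by resonance: a periodically forced oscillator reaches a large amplitude only if its frequency is near a harmonic of the forcing.
This test needs no initialization.
For that reason it is compatible with a smooth feedback which works from all initial states.

\subsection{Related Work}

Aberth \cite{Abe} and Pour-El and Richards \cite{PR} found computable differential equations without computable solutions.
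Their right-hand sides encode infinitely many data and rely on nonuniqueness.
Bournez and N\'u\~nez \cite{BN} study how the difficulty of solving an equation depends on its regularity.
Our plant is polynomial, so it can be simulated under every computable input.
The obstruction lies in choosing the input.

In constructive control, practical sample-and-hold stabilization under inexact optimization was obtained from a given control-Lyapunov function in \cite{OBS}.
Known obstructions to synthesis concern restricted certificates, sizes, or decision problems.
A globally asymptotically stable rational polynomial vector field may have no local polynomial Lyapunov function \cite{AE}.
Stabilizing output-feedback gains may be too long to write down in polynomial time \cite{ACNT}.
Uniform stability of switched linear systems is undecidable \cite{Sw}; that paper also refers to recent work on undecidable stability of homogeneous polynomial fields.
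These results do not provide a stabilizable plant without a computable controller, and we know of no earlier polynomial example.

Several ingredients are borrowed.
Detecting integer zeros of a polynomial by a real inequality goes back to Richardson \cite{Ric}, and was applied to dynamics by da Costa and Doria \cite{CD}.
The priority order in Theorem~\ref{thm_table} is a sampled version of the patchy feedbacks of Ancona and Bressan \cite{AB}.
Adding integrators by backstepping is standard \cite{Son98}.
The enumeration in Lemma~\ref{lem_hard} follows the idea of the beeping busy beaver \cite{Aar}.

\subsection{Structure of Work}

\begin{itemize}
\item Section~\ref{sec_basic} defines systems and controllers, and states the imported theorems.
\item Section~\ref{sec_upper} proves the results that hold for general polynomial systems.
\item Section~\ref{sec_plant} builds a plant from a computably enumerable set, analyzes its gates, and stabilizes it.
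\item Section~\ref{sec_degrees} chooses the enumerable set and derives the main theorem and the completeness result.
\end{itemize}

\section{Basic Notions}
\label{sec_basic}

\begin{remark}
This section fixes the models of computation and of control.
The proofs use classical logic, and every algorithmic claim is stated as such.
\end{remark}

\subsection{Computation}

\begin{notation}
We write $\N=\{1,2,\ldots\}$ and $a_\pm=\max\{\pm a,0\}$.
The Euclidean norm is $|\cdot|$, and $|\cdot|_1$ is the sum of the absolute values of the coordinates.
As in \cite{Osi}, a \emph{block} is a closed box with rational vertices.
A \emph{multiblock} means here a finite union of blocks.
\end{notation}

\begin{definition}[Oracles]
An \emph{oracle} is a set $A\subseteq\N$.
It \emph{computes} an object if some program with access to $A$ does so.
The program may depend on the system under discussion.
For continuous functions, including trajectories, this is meant in the sense of computable analysis \cite{Wei}: the program produces uniform approximations on bounded sets.
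We write $\ge_T$ for Turing reducibility, and c.e.\ for computably enumerable.
An oracle is \emph{high} if $A'\ge_T\emptyset''$.
A computable oracle is not high \cite{Soa}.
\end{definition}

\begin{remark}
\label{rem_semidecide}
We use two standard facts of computable analysis.
First, if $g$ is continuous and computable, or only upper semicomputable, then the assertion $g<0$ on a multiblock, or on a closed ball, sphere, or annulus with rational radii, is semidecidable.
Second, the flow of a rational polynomial vector field is computable on its domain, and inclusion of a block in that domain is semidecidable.
Both facts hold relative to any oracle.
\end{remark}

\begin{theorem}[Imported results]
\label{thm_imported}
\leavevmode
\begin{enumerate}
\item[(i)] \textup{(Davis--Putnam--Robinson--Matiyasevich \cite{Mat}.)}
For every c.e.\ set $S\subseteq\N^d$ there is an integer polynomial $Q$ such that a point $a\in\Z^d$ belongs to $S$ exactly when $Q(a,b)=0$ for some integer vector $b$.
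\item[(ii)] \textup{(Martin \cite{Mar}.)}
Every high oracle computes a function $\phi:\N\to\N$ such that each total computable $g$ satisfies $g(k)\le\phi(k)$ for all large $k$.
\item[(iii)] \textup{(See \cite[Chapter~8]{DH}.)}
The high oracles form a null set for the fair-coin measure.
\item[(iv)] \textup{(Converse Lyapunov theorem \cite{Kur,CLS,TP}.)}
Let $F$ be an upper semicontinuous multifunction near $0\in\R^n$ with nonempty compact convex values.
Suppose that the origin is Lyapunov stable and locally attractive for all solutions of $\dot x\in F(x)$.
Then there is a positive definite $C^\infty$ function $V$ near $0$ with $\max_{v\in F(x)}\scal{\nabla V(x),v}<0$ for $x\ne0$.
If $F$ is defined on $\R^n$ and all maximal solutions exist for all positive times and tend to $0$, then $V$ can be taken defined and proper on $\R^n$.
\end{enumerate}
\end{theorem}

\subsection{Systems}

\begin{definition}[Polynomial system]
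A \emph{polynomial system} is an equation $\dot x=f(x,u)$, $x\in\R^n$, $u\in\R^m$, where $f$ is a polynomial map with rational coefficients and $f(0,0)=0$.
A \emph{trajectory} is a solution for a measurable locally bounded control.
\end{definition}

\begin{definition}[Controllability and overshoot modulus]
\label{dfn_ac}
Let $\delta>0$ and $0<\eps\le\infty$.
The pair $(\delta,\eps)$ is \emph{safe} if, for every $r>0$, every state with $|x|\le\delta$ can be steered in finite time into $\{|x|<r\}$ without leaving $\{|x|<\eps\}$.

The system is \emph{locally asymptotically controllable} if every $\eps>0$ belongs to a safe pair $(\delta,\eps)$.
It is \emph{globally asymptotically controllable} if, in addition, every pair $(\delta,\infty)$ is safe.
An \emph{overshoot modulus} is a sequence of positive rationals $\delta_\ell$, $\ell\in\N$, such that every $(\delta_\ell,1/\ell)$ is safe.
\end{definition}

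\begin{remark}
\label{rem_usual}
This is the usual notion, with no bound imposed on the input.
Indeed, a steering arc can be prolonged to last at least one time unit: go very close to the origin and then apply $u=0$.
Concatenating such arcs for safe pairs with $\eps\to0$ gives a trajectory on $[0,\infty)$ which tends to the origin.
Its overshoot is small when the initial state is small.
\end{remark}

\subsection{Controllers}

\begin{definition}[Digital controller]
\label{dfn_digital}
A \emph{digital controller} is a program, possibly with an oracle, which acts at sampling instants.
At each instant it requests finitely many rational approximations of the state, at precisions of its choice.
It then returns an input value in $\Q^m$ and a positive rational holding time.
It keeps its memory between instants.

A \emph{run} is the resulting trajectory, for any admissible answers to the requests.
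A run \emph{converges} if the sampling instants tend to infinity, the trajectory exists on $[0,\infty)$, and it tends to $0$.
The controller is \emph{globally stabilizing} if all runs converge and, for every $\eps>0$, all runs from sufficiently small states stay in $\{|x|\le\eps\}$.
\end{definition}

\begin{definition}[Sample-and-hold table]
\label{dfn_table}
A \emph{table} is a family of entries $(\mathcal M,u,h)$, where $\mathcal M\subset\R^n\setminus\{0\}$ is a multiblock, $u\in\Q^m$, and $h\in\Q_{>0}$, with the following properties.
\begin{enumerate}
\item The interiors of the multiblocks cover $\R^n\setminus\{0\}$, and each annulus $\{r\le|x|\le R\}$ with $r>0$ meets only finitely many entries.
\item The holds are \emph{short}: the trajectory from $x\in\mathcal M$ under the constant input $u$ stays within distance $|x|/2$ of $x$ during $[0,h]$.
\end{enumerate}
An oracle computes the table if, given a rational annulus, it lists finitely many entries which include all those meeting that annulus.

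At each sampling instant, a \emph{run} uses any entry whose multiblock contains the state.
The table is \emph{locally stabilizing} if, for every $\eps>0$, the samples of all runs from sufficiently small nonzero states stay in $\{|x|<\eps\}$ and tend to $0$.
It is \emph{globally stabilizing} if, in addition, the samples of every run tend to $0$.
Convergence in finite total time is allowed.
\end{definition}

\begin{definition}[Regulator]
\label{dfn_regulator}
A \emph{regulator} for $\dot x=f(x)+Bu$ is a law $(u,\dot\xi)\in G(x,\xi)$ with $\xi\in\R^d$, $d\ge0$.
Here $G$ is upper semicontinuous near the origin and has nonempty compact convex values.
An oracle computes the regulator if it upper semicomputes the support function $(x,\xi,\zeta)\mapsto\max_{g\in G(x,\xi)}\scal{\zeta,g}$.
The regulator is \emph{locally stabilizing} if the origin of the closed-loop inclusion is Lyapunov stable and locally attractive for all solutions.
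\end{definition}

\begin{remark}
Regulators include continuous static and dynamic feedbacks.
They also include discontinuous feedbacks whose Filippov regularization can be approximated effectively from outside.
\end{remark}

\begin{definition}[Control-Lyapunov function]
\label{dfn_clf}
A \emph{control-Lyapunov function} is a continuous positive definite function $V$ near the origin with the following property.
Every sufficiently small state $x_0$ can be steered into any neighborhood of the origin within $\{V<c\}$, for any $c>V(x_0)$.
A strict Lyapunov function of a continuously stabilized closed loop is an example.
\end{definition}

\section{Stabilizers from Finite Certificates}
\label{sec_upper}

\begin{remark}
This section concerns general polynomial systems.
Each single leg of a stabilizing motion has a finite certificate.
An oracle is needed only to decide how long to search for a better certificate before using the best one found.
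\end{remark}

\subsection{Steering Certificates}

\begin{definition}[Steering certificate]
Let $R,r\in\Q_{>0}$ and $\eps\in\Q_{>0}\cup\{\infty\}$.
A \emph{certificate of type $(R,r,\eps)$} is a finite family of blocks whose interiors cover $\{|x|\le R\}$, each with a step control of duration at least $1$.
The controls have rational values and rational holding times.
Every trajectory from a block, under its control, must exist, stay in $\{|x|<\eps\}$, and end in $\{|x|<r\}$.
\end{definition}

\begin{lemma}
\label{lem_certificates}
Certificates can be enumerated, uniformly in the system and the type.
A pair $(R,\eps)$ is safe if and only if a certificate of type $(R,r,\eps)$ exists for every $r$.
\end{lemma}

\begin{proof}
The defining conditions are semidecidable by Remark~\ref{rem_semidecide}.
Certificates for all $r$ clearly give safety.

Conversely, let $(R,\eps)$ be safe, and let $|x_0|\le R$.
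Choose a steering control for $x_0$ with rational duration at least $1$, as in Remark~\ref{rem_usual}.
Approximate it in $L^1$ by uniformly bounded rational step controls.
By Gronwall's inequality, the strict inequalities persist for a close approximation and for all initial states in a small block around $x_0$.
Compactness gives a finite cover.
\end{proof}

\begin{corollary}
\label{cor_arith}
Local and global asymptotic controllability of polynomial systems are $\Pi^0_4$ properties.
Every locally asymptotically controllable polynomial system has an overshoot modulus computed by $\emptyset''$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem_certificates}, safety of a rational pair is a $\Pi^0_2$ property, so $\emptyset''$ decides it.
Both claims follow from Definition~\ref{dfn_ac}.
\end{proof}

\begin{remark}
A digital controller can \emph{execute} a certificate of type $(R,r,\eps)$ from any state with $|x|\le R$.
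It refines its measurement until the state is seen to lie in the interior of one of the blocks.
It then applies the associated control.
\end{remark}

\subsection{Controllers with Memory}

\begin{proposition}[Practical stabilization]
\label{prop_practical}
Given a globally asymptotically controllable polynomial system and a rational $\eps>0$, one can compute a digital controller, without oracle, all of whose runs eventually remain in $\{|x|<\eps\}$.
\end{proposition}

\begin{proof}
Search for a rational $R$ together with a certificate of type $(R,R,\eps)$.
The controller measures an integer bound $R'$ for the norm of the initial state.
It finds and executes a certificate of type $(R',R,\infty)$.
It then executes the first certificate repeatedly.
\end{proof}

\begin{theorem}[High oracles suffice]
\label{thm_high}
For every globally asymptotically controllable polynomial system, every high oracle computes a globally stabilizing digital controller.
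\end{theorem}

\begin{proof}
Take $\phi$ from Theorem~\ref{thm_imported}(ii), and put $\phi(k)=1$ for $k\le0$.
For $k\in\Z$, enumerate the certificates of all types $(2^{-k},2^{-k-1},\eps)$ with $\eps\in\{\infty,1,\frac12,\frac13,\ldots\}$.
Run the enumeration for $\phi(k)$ steps, and further if necessary until a certificate appears.
Let $\mathcal C_k$ be one with the least $\eps$ found, and call this value $\eps_k$.

Fix $\ell$.
The pair $(2^{-k},1/\ell)$ is safe for all large $k$.
For these $k$, the step at which a certificate with $\eps=1/\ell$ first appears is defined, and it agrees with a total computable function of $k$.
This function is eventually at most $\phi$.
Hence $\eps_k\le1/\ell$ for large $k$, and so $\eps_k\to0$ as $k\to\infty$.

For $j\ge0$, compute a rational $0<\sigma_j\le2^{-j}$ such that zero-input trajectories from $\{|x|\le3\sigma_j\}$ stay in $\{|x|\le2^{-j}\}$ for one time unit.
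The controller has two phases.
In the first phase, at time $j=0,1,\ldots$, it measures $|x|$ with error at most $\sigma_j$.
If the result is at most $2\sigma_j$, it applies $u=0$ for one time unit.
Otherwise $x\ne0$, and the second phase begins.
The controller finds $k$ with $2^{-k-2}<|x|<2^{-k}$, and executes $\mathcal C_k,\mathcal C_{k+1},\ldots$ in turn.
Every run converges, whether or not the first phase ends.

Given $\eps>0$, choose $K\ge1$ with $2^{-K}\le\eps$ and $\eps_k\le\eps$ for $k\ge K$.
For a small enough initial state, the zero-input trajectory has norm below $\min_{j\le K+2}\sigma_j$ on $[0,K+2]$.
The first phase then lasts beyond time $K+2$, and $|x|\le2^{-K-2}$ throughout that phase.
Thus the second phase can begin only with $k>K$.
The whole run stays in $\{|x|\le\eps\}$.
\end{proof}

\subsection{Controllers without Memory}

\begin{theorem}[Tables and overshoot moduli]
\label{thm_table}
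For a globally asymptotically controllable polynomial system and an oracle $A$, the following are equivalent:
\begin{enumerate}
\item[(i)] $A$ computes an overshoot modulus,
\item[(ii)] $A$ computes a globally stabilizing table,
\item[(iii)] $A$ computes a locally stabilizing table.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (i).
Put $r_k=2^{-k}$ for $k\le0$.
For $k\ge1$, use the modulus to find a rational $r_k\le r_{k-1}/2$ such that $(r_k,r_{k-1})$ is safe.
Let $Y_k=\{r_{k+1}\le|x|\le r_k\}$.

A \emph{chain of stage $k$} is a finite sequence of cells $(Q_i',Q_i,u_i,h_i)$, with blocks $Q_i'\subset\inter Q_i$, $u_i\in\Q^m$, and $h_i\in\Q_{>0}$, such that:
\begin{itemize}
\item $|x|>r_{k+2}$ on $Q_i$, and also $|x|<r_{k-1}$ on $Q_i$ if $k\ge1$;
\item the trajectory from $x\in Q_i$ under $u_i$ stays at distance less than $|x|/2$ from $x$ during $[0,h_i]$;
\item this trajectory ends in $\inter Q_{i+1}'$, or in $\{|x|<r_{k+1}\}$ if the cell is the last one.
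\end{itemize}
These conditions are semidecidable.

Every $x\in Y_k$ lies in the interior of the first inner block $Q'$ of some chain.
To see this, take a rational step control which steers $x$ into $\{|x|<r_{k+1}/2\}$, within $\{|x|<r_{k-1}\}$ if $k\ge1$.
Subdivide it so that the state moves by less than $r_{k+1}/4$ during each step.
Stop at the first sample of norm below $r_{k+1}$.
Then choose small blocks around the earlier samples, working backwards.
By compactness, a search finds finitely many chains whose first inner blocks cover $Y_k$ with their interiors.

Index the cells of all chosen chains by $\Z$, so that the index increases with the stage and along each chain.
The table has the entries $(\mathcal M_i,u_i,h_i)$, where
\[
\mathcal M_i:=Q_i\setminus\bigcup_{j>i}\inter Q_j'.
\]
A cell of stage $k$ misses all cells of stage at least $\max\{k+3,1\}$.
Hence $\mathcal M_i$ is a multiblock computed by $A$.
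The set $Y_k$ meets only entries of stages between $k$ and $\max\{k+1,0\}$.
If $x\ne0$ and $i$ is the largest index with $x\in Q_i'$, then $x\in\inter\mathcal M_i$.
We have therefore obtained a table computed by $A$.

After entry $i$ is used, the state is nonzero and lies in $\inter Q_j'$ for some $j>i$.
Here $j$ is either the next cell of the chain or a first cell of a later stage.
The next entry thus has index at least $j$.
Consequently the stage tends to infinity along every run, and the samples tend to $0$.
A run from $Y_k$ with $k\ge1$ uses only stages at least $k$, so its samples stay in $\{|x|<r_{k-1}\}$.
This proves (ii), which implies (iii).

Assume (iii), and let $\eps>0$ be a rational so small that the samples of all runs from $\{0<|x|\le\eps\}$ tend to $0$.
Search for a rational $0<\delta<\eps/4$ and an integer $L$ with the following property.
Every run from $\{\delta\le|x|\le2\delta\}$ has a sample in $\{|x|<\delta\}$ within $L$ steps, and all its earlier samples lie in $\{|x|<\eps/2\}$.

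A step multiplies the norm by at most $3/2$.
Hence a violation is witnessed by a run of at most $L$ steps inside $\{\delta\le|x|\le\eps\}$.
There are finitely many sequences of entries for such a run.
For each of them, a violation is described by finitely many non-strict computable inequalities on the initial state.
The property is therefore semidecidable relative to $A$.

The search succeeds.
Stability gives the bound $\eps/2$ for small $\delta$.
If no $L$ worked for such a $\delta$, compactness would give an infinite run in $\{\delta\le|x|\le\eps\}$, contrary to convergence.

A run can leave $\{|x|<\delta\}$ only through a sample in $\{\delta\le|x|\le2\delta\}$.
So all runs from $\{0<|x|\le\delta\}$ have samples of norm below $\eps/2$, and trajectories of norm below $\eps$.
Thus $(\delta,\eps)$ is safe.
Treating all sufficiently small $\eps$ is enough for (i).
\end{proof}

\subsection{Continuous-Time Feedback}

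\begin{definition}[Shell]
A \emph{shell} for an inclusion $\dot x\in F(x)$ is a rational polynomial $\psi$ together with rationals $0<r<R$ such that
\[
\psi<0\ \text{ for }|x|\le r,\qquad
\psi>1\ \text{ for }|x|=R,\qquad
\max_{v\in F(x)}\scal{\nabla\psi(x),v}<0\ \text{ for }r\le|x|\le R.
\]
\end{definition}

\begin{remark}
\label{rem_shell}
If $A$ upper semicomputes the support function of $F$, then $A$ enumerates the shells.
Let $V$ be as in Theorem~\ref{thm_imported}(iv), and suppose that
\[
\max_{|x|\le r}V<a<b<\min_{|x|=R}V.
\]
Then every rational polynomial that is sufficiently $C^1$-close to $(V-a)/(b-a)$ on $\{|x|\le R\}$ gives a shell.
\end{remark}

\begin{proposition}
\label{prop_to_modulus}
Consider a polynomial system $\dot x=f(x)+Bu$.
If $A$ computes a locally stabilizing regulator or a control-Lyapunov function, then $A$ computes an overshoot modulus.
\end{proposition}

\begin{proof}
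It suffices to treat small rational $\eps$.
For a regulator, search for a shell $(\psi,\delta,\eps)$ of the closed-loop inclusion.
One exists by Remark~\ref{rem_shell}.
Since $\psi$ decreases along solutions in the annulus, no solution from the ball of radius $\delta$ reaches the sphere of radius $\eps$.
All these solutions tend to $0$.
By Filippov's selection lemma, their $x$-components are trajectories of the system.
Hence $(\delta,\eps)$ is safe.

For a control-Lyapunov function $V$, search for $\delta<\eps$ with $\max_{|x|\le\delta}V<\min_{|x|=\eps}V$.
Then $(\delta,\eps)$ is safe by Definition~\ref{dfn_clf}.
\end{proof}

\begin{lemma}[Effective smoothing]
\label{lem_smoothing}
Let $f_1,\ldots,f_m$ be rational polynomial vector fields on $\R^n$.
Let $\alpha_1,\ldots,\alpha_m\ge0$ be continuous functions computed by $A$.
Suppose that the origin is Lyapunov stable and globally attractive for all solutions of $\dot x=F(x):=\sum_i\alpha_i(x)f_i(x)$.
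Then $A$ computes a $C^\infty$ static feedback which makes the origin of
\begin{equation}
\label{eqn_extension}
\dot x=\sum_{i=1}^m v_i^2f_i(x),\qquad \dot v=u
\end{equation}
globally asymptotically stable.
It also computes a strict Lyapunov function for the closed loop.
\end{lemma}

\begin{proof}
Fix a $C^\infty$ function $\sigma$ with uniformly computable derivatives such that $\sigma=0$ on $(-\infty,0]$, $\sigma=1$ on $[1,\infty)$, and $\sigma'>0$ on $(0,1)$.
A shell $(\psi,r,R)$ for $F$ defines a $C^\infty$ function, equal to $\sigma\circ\psi$ for $|x|\le R$ and to $1$ elsewhere.
This function vanishes for $|x|\le r$, and its derivative along $F$ is nonpositive everywhere.

For each $j\in\N$, search for two shells.
The first has $r<1/j$, $R>j$, and $0<\psi<1$ on $\{1/j\le|x|\le j\}$.
The second has $r=j$.
Both exist by Remark~\ref{rem_shell} and the global part of Theorem~\ref{thm_imported}(iv).
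Denote the associated functions by $V_j$ and $\tilde V_j$.
Compute positive rationals $c_j$ with $c_j\|V_j\|_{C^j}\le2^{-j}$, and put
\[
V:=\sum_j c_jV_j+\sum_j\tilde V_j.
\]
The second sum is locally finite.
Thus $V$ is $C^\infty$, and $A$ computes it together with its derivatives.
The first sum makes $V$ positive definite and gives $\scal{\nabla V,F}<0$ away from $0$.
The second sum makes $V$ proper.

Write $L_i=\scal{\nabla V,f_i}$ and $\bar v_i=\sigma(-L_i)$.
Since $\alpha_i\ge0$, some $L_i(x)$ is negative at every $x\ne0$.
Hence $\sum_i\bar v_i^2L_i<0$ for $x\ne0$.
Also $\bar v(0)=0$, because $\nabla V(0)=0$.
Define
\[
u_i:=\Big\langle\nabla\bar v_i,\sum_jv_j^2f_j\Big\rangle-(v_i+\bar v_i)L_i-(v_i-\bar v_i).
\]
Along the closed loop, the proper positive definite function $V+\frac12|v-\bar v|^2$ has derivative
\[
\sum_i\bar v_i^2L_i-|v-\bar v|^2,
\]
which is negative for $(x,v)\ne0$.
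\end{proof}

\section{The Plant}
\label{sec_plant}

\begin{remark}
This section associates a plant with a c.e.\ set of pairs $(k,\ell)$.
A pair is read as permission to pass the $k$th gate with a state of size about $1/\ell$.
We first show that no control can evade this rule.
We then show that a continuous feedback can follow it.
\end{remark}

\subsection{Arithmetic Data}

\begin{definition}[Permit set and threshold]
A \emph{permit set} is a c.e.\ set $W\subseteq\N^2$ which contains every pair $(k,1)$, and which contains $(k,\ell')$ whenever $(k,\ell)\in W$ and $1\le\ell'\le\ell$.
A \emph{threshold} for $W$ is a function $K:\N\to\N$ such that $(k,\ell)\in W$ for all $k\ge K(\ell)$.
\end{definition}

\begin{lemma}
\label{lem_polynomials}
For every permit set $W$ there are integer polynomials $P$ and $M\ge25$ in $N\ge3$ variables with the following properties.
\begin{enumerate}
\item[(i)] If $n\in\Z^N$ and $P(n)=0$, then $(n_1,n_2)\in W$.
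\item[(ii)] If $(k,\ell)\in W$, then $P$ has an integer zero $n$ with $n_1=k$, $n_2=\ell$, and $n_j\ge\ell$ for $j\ge3$.
\item[(iii)] If $y\in\R^N$, $n\in\Z^N$, $|P(y)|<\frac12$, and $|y-n|\le\frac12M(y)^{-1/2}$, then $P(n)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $Q$ from Theorem~\ref{thm_imported}(i), and put
\[
P(y):=Q(y_1,y_2,y_4-y_3,\ldots,y_N-y_3).
\]
Property (i) is immediate.
For (ii), add a large common integer to $y_3,\ldots,y_N$.

Let $M(y)=c(1+|y|^2)^{\deg P}$, with an integer $c\ge25$ so large that $M(y)\ge|\nabla P(y')|^2$ whenever $|y'-y|\le1$.
Such a $c$ can be computed from the coefficients of $P$.
Under the assumptions of (iii), the mean value theorem gives $|P(n)-P(y)|\le\frac12$.
Thus the integer $P(n)$ has absolute value less than $1$.
\end{proof}

\subsection{Vector Fields}

\begin{notation}
The \emph{core state} is
\[
x=(z,p,q,\eta),\qquad z\in\Cx,\quad p=(p_0,\ldots,p_{2N})\in\R^{2N+1},\quad q=(q_1,\ldots,q_{2N})\in\Cx^{2N},\quad\eta\in\R.
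\]
A complex coordinate stands for two real ones.
We use the polynomials
\[
\omega(z):=1+|1+z|^2,\qquad \Delta:=\prod_{j=1}^{2N}p_j^2,\qquad E:=5+|p|^2+|q|^2,
\]
and, where they are defined, the rational functions
\[
s:=1+|z|^{-2},\qquad y_j:=\frac1{p_j},\qquad w_j:=\frac{p_j^2q_j}{\eta},\qquad 1\le j\le2N.
\]
The indices are split into two banks, $I_1=\{1,\ldots,N\}$ and $I_2=\{N+1,\ldots,2N\}$.
Write $y^{(a)}=(y_j)_{j\in I_a}\in\R^N$ for $a=1,2$.
\end{notation}

\begin{definition}[Gate polynomials]
For $a=1,2$, put
\begin{equation}
\label{eqn_test}
T_a:=2\big(y^{(a)}_1-s\big)^2+4P\big(y^{(a)}\big)^2+\Big(1-\frac{\eta}{p_0^2}\Big)^2
+s^2M\big(y^{(a)}\big)\sum_{j\in I_a}\frac{\eta^2}{p_j^4|q_j|^2}.
\end{equation}
The summands of the last sum are $|w_j|^{-2}$.
The function $T_a$ is an integer polynomial in $x$ and $1/\Pi_a$, where
\[
\Pi_a:=|z|^2p_0^2\prod_{j\in I_a}p_j^2|q_j|^2.
\]
Choose $\nu$ so large that $g_a:=\Pi_a^\nu(1-T_a)$ is an integer polynomial divisible by $\Pi_a$.
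Then
\begin{equation}
\label{eqn_gate}
g_a>0\quad\Longleftrightarrow\quad \Pi_a\ne0\ \text{ and }\ T_a<1.
\end{equation}
\end{definition}

\begin{definition}[The plant $\Sigma_W$]
\label{dfn_plant}
Let $f_1,\ldots,f_m$, $m=4N+6$, be the following vector fields on the core space.
Components which are not displayed are zero.
\[
\begin{array}{lll}
\text{clock:} & \dot z=i\omega\Delta z, & \dot q_j=i\omega\dfrac{\Delta}{p_j}q_j+\dfrac{\Delta}{p_j^2}\eta\quad(1\le j\le2N);\\[3mm]
\text{contraction:} & \dot\eta=-\eta, & \dot q=-q;\\[2mm]
\text{dials }(j,\pm),\ 0\le j\le2N\text{:} & \dot p_j=\pm1, & \dot\eta=E;\\[2mm]
\text{gates }a=1,2\text{:} & \dot z=-g_az, & \dot q=-(1+g_a^2|z|^2)q.
\end{array}
\]
All of them are polynomial with integer coefficients.
The plant $\Sigma_W$ is the system \eqref{eqn_extension} for these fields.
With $X=(x,v)$, it has the form $\dot X=f(X)+Bu$, where $f(0)=0$ and $B$ is a constant integer matrix.
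\end{definition}

\begin{remark}
\label{rem_reading}
The core moves along nonnegative combinations of the listed fields.
Three consequences will be used repeatedly.
\begin{itemize}
\item If $z(0)\ne0$, then $z$ never vanishes.
\item Once $\eta$ is positive, it remains positive.
\item At almost every time at which $\dot s>0$, some $g_a$ is positive.
\end{itemize}
Under the clock, the angle $\theta=\arg z$ has speed $\omega\Delta$, and
\begin{equation}
\label{eqn_clock}
\dot w_j=\dot\theta\,\big(iy_jw_j+1/\omega(z)\big).
\end{equation}
So $w_j$ is an oscillator of frequency $y_j$ with a $2\pi$-periodic forcing in $\theta$.
The dials change the frequencies, at the price of damping the oscillators.
There are two banks so that one can be retuned while the other holds its gate open.
\end{remark}

\subsection{Forced Overshoot}

\begin{notation}
For $y\in\R$ and $z\in\Cx$, put
\[
U(y,z):=\int_0^{2\pi}\frac{e^{iy(2\pi-\theta)}}{\omega(e^{i\theta}z)}\diff\theta.
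\]
For $\eta>0$ and $p_j\ne0$, the displacement of $w_j$ during one turn of the clock is
\[
J_j:=(e^{2\pi iy_j}-1)w_j+U(y_j,z).
\]
Put $H_j:=\max\{13,|J_j|\}$ if $p_j\ne0$, and $H_j:=13$ if $p_j=0$.
Let $H:=\max_{1\le j\le2N}H_j$.
\end{notation}

\begin{lemma}[Large amplitude certifies integrality]
\label{lem_invariant}
Along every trajectory of $\Sigma_W$ in $\{\eta>0\}$, the function $H$ is nonincreasing.
Wherever $\eta>0$ and $w_j\ne0$,
\begin{equation}
\label{eqn_integrality}
\dist(y_j,\Z)\le\frac{H}{2|w_j|}.
\end{equation}
\end{lemma}

\begin{proof}
The function $1/\omega$ takes values in $(0,1]$ and is $1$-Lipschitz.
Hence
\[
|U|\le2\pi,\qquad|\partial_yU|\le2\pi^2,\qquad\|D_zU\|\le2\pi.
\]
Since $|e^{2\pi iy}-1|\ge4\dist(y,\Z)$, we obtain $4\dist(y_j,\Z)|w_j|\le H+2\pi\le2H$.
This is \eqref{eqn_integrality}.

Fix $j$, and abbreviate $J=J_j$, $w=w_j$, $y=y_j$.
Near a point with $p_j=0$ one has $|w|<1$, and hence $H_j=13$.
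Thus $H_j$ is continuous on $\{\eta>0\}$, and smooth where it exceeds $13$.
It suffices to show that each of the fields gives $|J|$ a nonpositive derivative where $|J|>13$.

In that region, $2|w|\ge|J|-2\pi$ gives $|w|>3$.
Consequently
\[
|\partial_yJ|\le2\pi|w|+2\pi^2\le13|w|.
\]
A term $-\gamma w$ in $\dot w$, with $\gamma\ge0$, contributes $-\gamma(J-U)$ to $\dot J$.
Its contribution to the derivative of $|J|$ is therefore at most
\begin{equation}
\label{eqn_damping}
-\gamma(|J|-2\pi)\le-6\gamma.
\end{equation}

\emph{Clock.}
Integration by parts gives
\[
\frac{\diff}{\diff\theta}U(y,e^{i\theta}z)\Big|_{\theta=0}=iyU(y,z)+\frac{1-e^{2\pi iy}}{\omega(z)}.
\]
With \eqref{eqn_clock}, this yields $\dot J=iy\dot\theta J$.
So $|J|$ is constant.

\emph{Contraction.}
The quantities $w$, $y$, and $z$ are constant.

\emph{Gates.}
Here $\gamma=1+g_a^2|z|^2$.
The motion of $z$ contributes at most $2\pi|g_a||z|\le\pi\gamma$.
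This is outweighed by \eqref{eqn_damping}.

\emph{Dials.}
A dial with an index other than $j$ only damps $w$, with $\gamma=E/\eta$.
For the dial $(j,\pm)$ we have $|\dot y|=p_j^{-2}$ and $\gamma=E/\eta\mp2/p_j$.
Since $E\ge|q_j|(3+|p_j|)$ and $|w|>3$,
\[
\gamma\ge\frac{E}{|q_j|}\,\frac{|w|}{p_j^2}-\frac{2|p_j|}{p_j^2}\ge\frac{3|w|}{p_j^2}.
\]
The derivative of $|J|$ is therefore at most $(13-18)|w|/p_j^2<0$.
\end{proof}

\begin{definition}[Passage]
A \emph{passage of scale $k$} of a trajectory is a time interval $[t_0,t_1]$ on which $|s-k|<1/10$, and for which $s(t_1)>s(t_0)$.
\end{definition}

\begin{proposition}[Every late passage needs a permit]
\label{prop_passage}
Let $X$ be a trajectory of $\Sigma_W$, let $\eta(t_*)>0$, and let $k\ge H(t_*)+1$ be an integer.
Suppose that $|X|\le1/\ell$ on a passage of scale $k$ contained in $[t_*,\infty)$, where $\ell\in\N$.
Then $(k,\ell)\in W$.
\end{proposition}

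\begin{proof}
The derivative $\dot s$ is positive on a subset of the passage of positive measure.
Hence at some time of the passage one has $g_a>0$ for some $a$.
At this time $\Pi_a\ne0$ and $T_a<1$, by \eqref{eqn_gate}.
Also $s>H(t_*)\ge H$, by Lemma~\ref{lem_invariant}.

Write $y=y^{(a)}$, and let $n\in\Z^N$ be a nearest integer vector.
By \eqref{eqn_integrality} and the last term of \eqref{eqn_test},
\[
|y-n|^2\le\frac{s^2}{4}\sum_{j\in I_a}|w_j|^{-2}<\frac1{4M(y)}\le\frac1{100}.
\]
The second term of \eqref{eqn_test} gives $|P(y)|<\frac12$.
Lemma~\ref{lem_polynomials} now yields $P(n)=0$, and so $(n_1,n_2)\in W$.

The first term of \eqref{eqn_test} gives
\[
|n_1-k|\le|n_1-y_1|+|y_1-s|+|s-k|<\tfrac1{10}+\tfrac1{\sqrt2}+\tfrac1{10}<1.
\]
Hence $n_1=k$.
Finally, $|X|\le1/\ell$ implies $|y_2|\ge\ell$.
The positive integer $n_2$ is within $1/10$ of $y_2$, so $n_2\ge\ell$.
Therefore $(k,\ell)\in W$.
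\end{proof}

\subsection{Stabilizing Feedback}

\begin{lemma}[Resonant response]
\label{lem_resonance}
Let $\rho,\beta>0$ and $n\in\N$, and put $\varphi(\theta)=1/\omega(\rho e^{i\theta})$.
Every solution of
\[
w'=inw+\varphi(\theta)(1-\beta w)
\]
which is bounded on $\R$ satisfies $|w|\ge c_n(\rho)/\beta-2\pi$ everywhere, where
\[
c_n(\rho):=\frac1{\sqrt{4+\rho^4}}\left(\frac{2+\rho^2-\sqrt{4+\rho^4}}{2\rho}\right)^{n}>0.
\]
\end{lemma}

\begin{proof}
We have $\varphi(\theta)=(2+\rho^2+2\rho\cos\theta)^{-1}$.
By the expansion of the Poisson kernel, $c_n(\rho)$ is the modulus of the $n$th Fourier coefficient of $\varphi$.

A nonzero difference of two solutions grows exponentially as $\theta\to-\infty$.
The bounded solution is therefore unique, and hence $2\pi$-periodic.
At a maximum of $|w|$ one finds $|w|\le1/\beta$.

The periodic function $b=e^{-in\theta}w$ satisfies $b'=\varphi e^{-in\theta}-\beta\varphi b$.
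Thus $|b'|\le2$, and any two values of $b$ differ by at most $2\pi$.
Averaging the equation over a period gives $c_n(\rho)\le\beta\max|b|$.
The claim follows.
\end{proof}

\begin{proposition}[Continuous stabilization of the core]
\label{prop_feedback}
Suppose that $A$ computes a threshold $K$ for $W$.
Then $A$ computes continuous functions $\alpha_i\ge0$ such that the origin is Lyapunov stable and globally attractive for all solutions of $\dot x=\sum_i\alpha_i(x)f_i(x)$.
\end{proposition}

\begin{proof}
\emph{Step 1: set points.}
Put
\[
\lambda(k):=\max\big(\{1\}\cup\{\ell\le k:K(\ell)\le k\}\big).
\]
This function is nondecreasing and unbounded, and $(k,\lambda(k))\in W$.
By Lemma~\ref{lem_polynomials}(ii), a search finds an integer zero $n(k)$ of $P$ with $n_1(k)=k$ and with all coordinates at least $\lambda(k)$.

We define $\tau=(\tau_0,\ldots,\tau_{2N})$ and $\kappa$ as functions of $\rho=|z|$.
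Let first $\rho>0$, so that $s=1+\rho^{-2}$ ranges over $(1,\infty)$.
For $a=1,2$ and each $k\in\N$ with $k\equiv a\pmod2$, put
\[
(\tau_j)_{j\in I_a}:=\big(1/n_1(k),\ldots,1/n_N(k)\big)\qquad\text{when }|s-k|\le\tfrac12.
\]
Interpolate affinely in $s$ between these intervals, and keep the second bank constant for $s\le3/2$.
Then $0<\tau_j\le1$ for $1\le j\le2N$.

Choose a continuous function $\kappa$ with $0<\kappa\le\rho$ such that
\begin{equation}
\label{eqn_kappa}
\frac{c_{n_j(k)}(\rho)}{\kappa}\prod_{i=1}^{2N}\tau_i^2\ \ge\ 2\pi+2s\sqrt{N\,M(n(k))}
\qquad\text{whenever }|s-k|\le\tfrac12,\ 1\le j\le N.
\end{equation}
This can be done effectively.
Each interval $2^d\le\rho\le2^{d+1}$, $d\in\Z$, involves finitely many $k$, so one can compute a positive rational constant that is admissible on it.
At each point $2^d$ take the smaller of the two adjacent constants, and interpolate affinely.
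Finally put
\begin{equation}
\label{eqn_tau0}
\tau_0:=\sqrt{\frac{\rho\,\kappa}{\kappa+2N}}.
\end{equation}

At $\rho=0$, set $\tau=0$ and $\kappa=0$.
All these functions are continuous on $[0,\infty)$ and are computed by $A$.
Effective continuity at $0$ follows from $\kappa\le\rho$, $\tau_0\le\sqrt\rho$, and the monotone convergence $1/\lambda(k)\to0$.

\emph{Step 2: the feedback.}
Put
\[
Z:=|\eta|+|q|,\qquad\Lambda:=\kappa+(Z-|z|)_+(1+Z^2).
\]
Use the coefficient $1$ for the clock, $\Lambda$ for the contraction, and $(g_a)_+$ for the gate $a$.
For the dial $(j,\pm)$, use
\[
(\tau_j-p_j)_\pm+\frac{\kappa\tau_0^2}{(4N+2)E}.
\]
With $\Gamma:=\sum_a(g_a)_+(1+g_a^2|z|^2)\ge0$, the closed loop is
\begin{equation}
\label{eqn_loop}
\begin{aligned}
\dot z&=i\omega\Delta z-\big((g_1)_+^2+(g_2)_+^2\big)z,\\
\dot p&=\tau-p,\\
\dot\eta&=E|\tau-p|_1+\kappa\tau_0^2-\Lambda\eta,\\
\dot q_j&=i\omega\frac{\Delta}{p_j}q_j+\frac{\Delta}{p_j^2}\eta-(\Lambda+\Gamma)q_j.
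\end{aligned}
\end{equation}

\emph{Step 3: boundedness and stability.}
Along any solution, $|z|$ is nonincreasing.
Let $\rho_0=|z(0)|$.
The second equation gives
\[
|p|\le\max\Big\{|p(0)|,\ \max_{\rho\le\rho_0}|\tau(\rho)|\Big\}.
\]
Hence the quantity
\[
(5+|p|^2)|\tau-p|_1+\kappa\tau_0^2+\sum_{j=1}^{2N}\frac{\Delta}{p_j^2}
\]
is bounded along the solution by a constant $C$.
This constant can be chosen to tend to $0$ with the initial state.
The last two equations of \eqref{eqn_loop} give, almost everywhere,
\[
\dot Z\le(1+Z^2)\big(C-Z(Z-\rho_0)_+\big).
\]
Therefore $Z\le\max\{Z(0),\rho_0+\sqrt C\}$.
All solutions are bounded, and the origin is Lyapunov stable.

\emph{Step 4: attraction.}
Fix a solution, and let $\rho$ now denote the limit of $|z|$ along it.
By the Arzel\`a--Ascoli theorem, every limit point of the solution lies on a bounded solution, defined for all real times, along which $|z|\equiv\rho$.
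Consider such a complete solution.
The values $\tau$ and $\kappa$ are constant along it.
Boundedness in negative time then forces $p\equiv\tau$.

If $\rho=0$, then $p\equiv0$ and $\dot Z\le-Z^2$.
Boundedness in negative time gives $Z\equiv0$, so the limit point is the origin.

Suppose that $\rho>0$.
Since $|z|$ is constant, $g_1,g_2\le0$ throughout, and $\Gamma=0$.
We have $\Lambda\ge\kappa$ and $\Delta/p_j^2\le1$.
Boundedness in negative time gives first $|\eta|\le\tau_0^2$, and then $|q_j|\le\tau_0^2/\kappa$.
By \eqref{eqn_tau0},
\[
Z\le\tau_0^2(1+2N/\kappa)=\rho.
\]
Hence $\Lambda\equiv\kappa$, and consequently $\eta\equiv\tau_0^2$.

Choose $k\in\N$ with $|s-k|\le\frac12$, and let $a\equiv k\pmod2$.
Then $y^{(a)}=n(k)$.
The angle $\theta=\arg z$ has speed $\omega\Delta\ge\Delta>0$, so it can serve as a time variable on all of $\R$.
For $j\in I_a$, the system \eqref{eqn_loop} gives
\[
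\frac{\diff w_j}{\diff\theta}=iy_jw_j+\frac1\omega\Big(1-\frac\kappa\Delta w_j\Big),\qquad y_j\in\N.
\]
By Lemma~\ref{lem_resonance} and \eqref{eqn_kappa},
\[
|w_j|^2\ge4s^2N\,M(n(k)),\qquad j\in I_a.
\]
In particular $\Pi_a\ne0$.
The four terms of \eqref{eqn_test} are at most $\frac12$, $0$, $0$, and $\frac14$, respectively.
Thus $g_a>0$ by \eqref{eqn_gate}, which is a contradiction.
So $\rho=0$, and every solution tends to the origin.
\end{proof}

\subsection{Realization}

\begin{theorem}[Realization of a permit set]
\label{thm_realization}
Let $W$ be a permit set and $A$ an oracle.
\begin{enumerate}
\item[(i)] If $A$ computes a threshold for $W$, then $A$ computes a $C^\infty$ static feedback which stabilizes $\Sigma_W$ globally and asymptotically, and a control-Lyapunov function for $\Sigma_W$.
\item[(ii)] If $A$ computes an overshoot modulus for $\Sigma_W$, then $A$ computes a threshold for $W$.
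\item[(iii)] If $A$ computes a trajectory of $\Sigma_W$ on $[0,\infty)$ with $z(0)\ne0$ and $X(t)\to0$, then $A'$ computes a threshold for $W$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Proposition~\ref{prop_feedback} and Lemma~\ref{lem_smoothing}.

For (ii), let $(\delta,1/\ell)$ be safe, and let $k\ge\max\{14,2/\delta^2\}$.
Consider the initial state with $z=(k-1)^{-1/2}$, $\eta=1/k$, and all other coordinates zero.
It has $s=k$ and $H=13$, and its norm is at most $\sqrt{2/k}\le\delta$.
By safety, some trajectory from this state reaches $s=k+\frac1{20}$ within $\{|X|<1/\ell\}$.
Take the first time at which it does so, and the last earlier time at which $s=k$.
These times bound a passage of scale $k$.
Proposition~\ref{prop_passage} with $t_*=0$ gives $(k,\ell)\in W$.
Hence $K(\ell)=\lceil\max\{14,2/\delta_\ell^2\}\rceil$ is a threshold.

For (iii), note that $s$ is finite at all times and tends to infinity.
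Some gate polynomial is therefore positive at some time $t_*$.
The third term of \eqref{eqn_test} then gives $\eta(t_*)>0$.
Fix an integer
\[
k_0\ge1+\max\Big\{H(t_*),\ \max_{[0,t_*]}s\Big\}.
\]
For every $k\ge k_0$ the trajectory has a passage of scale $k$, and all such passages occur after $t_*$.

The conditions defining a passage are strict inequalities.
Hence $A$ can find a passage of scale $k$ with rational endpoints.
It then computes a rational $b_k$ which exceeds the maximum of $|X|$ on that passage by at most $1/k$.
Since $s$ is bounded on bounded time intervals, the passages move to infinity as $k\to\infty$.
Thus $b_k\to0$.

Given $\ell$, the oracle $A'$ can search for $K(\ell)\ge k_0$ such that $b_k\le1/\ell$ for all $k\ge K(\ell)$.
By Proposition~\ref{prop_passage}, this function $K$ is a threshold.
\end{proof}

\section{Degrees of Stabilization}
\label{sec_degrees}

\begin{remark}
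It remains to choose the permit set.
One choice gives a plant which attains the upper bounds of Section~\ref{sec_upper}.
A family of choices gives the complexity of the decision problem.
Throughout, $(S_e)_{e\in\N}$ is a standard list of the c.e.\ sets, each enumerated in finite stages.
\end{remark}

\subsection{A Hardest Plant}

\begin{lemma}
\label{lem_hard}
There is a permit set $W$ such that an oracle $A$ computes a threshold for $W$ if and only if $A\ge_T\emptyset''$.
\end{lemma}

\begin{proof}
Call $k$ \emph{final for $e$} if $S_e$ receives a new element at stage $k$ and at no later stage.
Each $e$ has at most one final stage, and the relation ``$k$ is not final for $e$'' is c.e.
Put
\[
W:=\{(k,\ell):k\text{ is not final for any }e<\ell\}.
\]
This is a permit set, and it has a threshold.
The assertion that $(k,\ell)\in W$ for all $k\ge K$ is $\Pi^0_2$ in $(K,\ell)$.
So $\emptyset''$ computes a threshold.

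Conversely, let $A$ compute a threshold $K$.
A final stage for $e$ is smaller than $K(e+1)$.
Thus a finite set $S_e$ is nonempty exactly when it receives an element before stage $K(e+1)$.
Apply this to the set which equals $\{1\}$ if a given program halts and is empty otherwise.
It follows that $A\ge_T\emptyset'$.

For any $e$, the set $S_e$ is infinite exactly when it receives a new element at some stage $k\ge K(e+1)$.
Once $K(e+1)$ is known, $\emptyset'$ decides this.
Hence $A$ decides the $\Pi^0_2$-complete set $\{e:S_e\text{ is infinite}\}$ \cite{Soa}, and $A\ge_T\emptyset''$.
\end{proof}

\begin{theorem}[Main theorem]
\label{thm_main}
There are a system $\dot X=f(X)+Bu$ and a linear subspace $\mathcal L$ of codimension two with the following properties.
The map $f$ is polynomial, $f(0)=0$, and $f$ and $B$ have integer coefficients.
\begin{enumerate}
\item[(a)] A $C^\infty$ static feedback makes the origin globally asymptotically stable.
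\item[(b)] For every oracle $A$, the following are equivalent:
\begin{enumerate}
\item[(b1)] $A$ is high;
\item[(b2)] $A$ computes a globally stabilizing digital controller;
\item[(b3)] $A$ computes a trajectory on $[0,\infty)$ which starts outside $\mathcal L$ and tends to the origin.
\end{enumerate}
\item[(c)] For every oracle $A$, the following are equivalent:
\begin{enumerate}
\item[(c1)] $A\ge_T\emptyset''$;
\item[(c2)] $A$ computes a globally asymptotically stabilizing $C^\infty$ static feedback;
\item[(c3)] $A$ computes a locally stabilizing regulator;
\item[(c4)] $A$ computes a locally, or a globally, stabilizing table;
\item[(c5)] $A$ computes a control-Lyapunov function;
\item[(c6)] $A$ computes an overshoot modulus.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\Sigma_W$ with $W$ from Lemma~\ref{lem_hard}, and let $\mathcal L=\{z=0\}$.
Part (a) follows from Theorem~\ref{thm_realization}(i) with $A=\emptyset''$.
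In particular, the plant is globally asymptotically controllable.

Theorem~\ref{thm_high} shows that (b1) implies (b2).
Given (b2), simulate the plant and the controller from a rational state outside $\mathcal L$, answering the measurement requests from the simulation.
This gives (b3).
By Theorem~\ref{thm_realization}(iii) and Lemma~\ref{lem_hard}, (b3) implies $A'\ge_T\emptyset''$, which is (b1).

By Lemma~\ref{lem_hard} and Theorem~\ref{thm_realization}(i), (c1) implies (c2) and (c5).
Clearly (c2) implies (c3).
By Proposition~\ref{prop_to_modulus}, each of (c3) and (c5) implies (c6).
Theorem~\ref{thm_table} shows that (c4) and (c6) are equivalent.
Finally, (c6) implies (c1) by Theorem~\ref{thm_realization}(ii) and Lemma~\ref{lem_hard}.
\end{proof}

\begin{corollary}
\label{cor_no_algorithm}
For the plant of Theorem~\ref{thm_main}, the following hold.
\begin{enumerate}
\item[(i)] No computable trajectory which starts outside $\mathcal L$ tends to the origin.
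\item[(ii)] For almost every initial state and almost every infinite sequence of bits, no algorithm with access to both computes a trajectory from that state which tends to the origin.
\item[(iii)] The halting problem computes a globally stabilizing digital controller.
It computes no locally stabilizing regulator or table, and no control-Lyapunov function.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (i) holds because a computable oracle is not high.
For (ii), restrict the initial state to a unit cube with integer vertices.
Interleave the binary digits of the fractional parts of its coordinates with the given bits.
The resulting oracle has the fair-coin distribution, so it is almost surely not high by Theorem~\ref{thm_imported}(iii).
The subspace $\mathcal L$ is null.
Part (iii) holds because $\emptyset'$ is high and does not compute $\emptyset''$.
\end{proof}

\begin{remark}[Constructive reading]
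Bishop's mathematics is compatible with the assumption that all sequences of integers are computable \cite{BR}.
Hence it cannot prove that the plant has a convergent trajectory from a given rational state outside $\mathcal L$.
Nevertheless, practical stabilization can be certified at every accuracy, by Proposition~\ref{prop_practical}.
The datum which this plant lacks is a computable overshoot modulus.
By Theorem~\ref{thm_table}, supplying that datum is enough to compute a stabilizing table for any globally asymptotically controllable polynomial system.
An overshoot bounded by a constant times a positive power of the initial norm is one such case.
\end{remark}

\subsection{The Decision Problem}

\begin{theorem}
\label{thm_complete}
Local asymptotic controllability and global asymptotic controllability of polynomial systems are both $\Pi^0_4$-complete.
Hardness holds for systems $\dot X=f(X)+Bu$ with integer coefficients, in one fixed dimension and with bounded degree.
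It persists under the promise that the system is either globally asymptotically stabilizable by $C^\infty$ static feedback or not locally asymptotically controllable.
\end{theorem}

\begin{proof}
Membership in $\Pi^0_4$ is Corollary~\ref{cor_arith}.

Let $D$ be a $\Pi^0_4$ set.
The set of indices of cofinite c.e.\ sets is $\Sigma^0_3$-complete \cite{Soa}.
Hence there is a computable function $g$ such that $e\in D$ exactly when $S_{g(e,i)}$ is cofinite for every $i\in\N$.
Put
\[
W^e:=\{(k,\ell):k\in S_{g(e,i)}\text{ for all }1\le i<\ell\}.
\]
This is a permit set, and it has a threshold exactly when $e\in D$.

Apply Theorem~\ref{thm_imported}(i) once, to the c.e.\ set of triples $(e,k,\ell)$ with $(k,\ell)\in W^e$.
Substituting $e$ gives the polynomial $Q$ for Lemma~\ref{lem_polynomials}.
Thus $\Sigma_{W^e}$ is computable from $e$, with fixed dimension and bounded degree.

If $e\in D$, then Theorem~\ref{thm_realization}(i), with a threshold as oracle, gives a $C^\infty$ global stabilizer.
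If $e\notin D$, then Theorem~\ref{thm_realization}(ii) shows that no overshoot modulus exists.
In that case the plant is not locally asymptotically controllable.
\end{proof}

\begin{remark}[Scope]
The plant has $10N+10$ states, where $N$ comes from a Diophantine representation.
We have not tried to reduce its dimension or degree.
The sampling schedule is counted as part of a digital controller or a table.
We make no claim about discontinuous feedback maps whose admissible sampling rates are supplied noncomputably.
\end{remark}

\section{Statement of AI Use}

The results and the text of this manuscript were produced by an AI system.
The proofs have not been checked in a proof assistant.

\end{document}
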